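# Does Deadline Oblivious Scheduling Have a Short Competitive Analysis?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station serving real-time traffic must allocate rates before it learns future requests and channel states. ElAzzouni, Ekici and Shroff proposed the primal-dual Deadline Oblivious (DO) algorithm for this task. Their key theorem bounds its final dual cost, and hence the offline optimum, by $3+\frac1{C-1}$ times its reward. Here $C=(1+F)^{1/F}$, and $F$ bounds the fraction of a job that fits in one slot. We give a short proof with the smaller factor $2+\frac1{C-1}$, by estimating two terms of the dual cost together so that the job prices cancel. The bound on the offline optimum holds for all compact convex rate regions. The bound on the final dual cost uses two conditions that are also present in the original work: $F\le1$, and the rate regions are down-closed. We show that it can fail without down-closedness. As in the original theorem, the reward counts any service beyond a job's size. Under the same two conditions, cutting off that service leaves an exactly feasible schedule that still attains the original factor.

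## I. Introduction

Interactive video and cloud gaming generate requests that are worthless after a deadline, but useful when delivered in part. ElAzzouni, Ekici and Shroff [1] model such a request as a job with a size, an activity window and a concave reward, served from a rate region that changes in every slot. Their DO algorithm keeps a price for each job and never consults a future deadline. Their key theorem [1, Theorem 4.5] gives it a competitive ratio of $3+\frac1{C-1}$, about $3.58$ when $F$ is small.

The argument in [1] splits the dual cost into three terms and devotes a lemma to each. It also passes over a difficulty. The dual cost is evaluated at the *final* prices, while each allocation is optimal only at the prices of its own slot. The step from (23) to (24) in [1] replaces maximizers at the final prices by the algorithm's allocations without justification. Monotonicity of prices cannot supply the comparison, because the prices of DO can fall. We therefore ask: **is there a short and complete proof of the key theorem?**

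There is. A price lowers the value of a slot by the same amount that it adds to the bound on the next price increase. When the two estimates are added, the price disappears and need not be bounded at all. A falling price causes no loss either, since it lowers the job-size term of the dual cost by at least as much as it raises the value of the slot. Our contributions are as follows.

1. In Theorem 4.2 and Corollary 4.3 we prove the key theorem and the competitive ratio of [1] with the factor $2+\frac1{C-1}$, about $2.58$ for small $F$. The algorithm is unchanged, and the proof uses only the tangent inequality and first-order optimality. The competitive ratio holds for arbitrary compact convex regions. The bound at the final prices assumes down-closed regions and $F\le1$ (Assumption 2.1).
2. In Corollary 4.4 we show that, under this assumption, job sizes can be enforced exactly with ratio $2+F+\frac1{C-1}$.
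3. In Section V we show that, under the same assumption, the worst-case ratio of DO tends to $2$ as $F\to0$. We also show that down-closedness cannot be dropped from the bound at the final prices.

The simplified proof is Section IV-B. The later results are supplements to it.

The cancellation we use comes from the AdWords analysis of Buchbinder, Jain and Naor [2], where rewards are linear and prices only rise. The saddle point step of DO is due to Eghbali and Fazel [3]. We follow them and [1] in using decreasing gradients and evaluating the conjugate at the last gradient. The price increment estimate (6) below is a form of a calculation in [1, Lemma 4.7]. What we add is the observation that the cancellation survives concave rewards and falling prices.

Among related problems, Zheng and Shroff [4] study deadlines with partial rewards in datacenters. Devanur and Jain [5] and Patton [6] study online allocation with concave returns, and Niazadeh and Udwani [7] give a recent account of primal-dual methods. These works concern other algorithms. We know of no analysis of DO besides [1].

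## II. System Model

There are slots $t=1,\dots,T$ and a finite set $J$ of jobs. Job $j$ has a size $Y_j>0$ and a reward function $f_j:[0,\infty)\to\mathbb R$. As in [1], $f_j$ is differentiable, strictly concave and non-decreasing, with $f_j(0)=0$. Hence $f_j'$ is positive and strictly decreasing. We write $f(y)=\sum_j f_j(y_j)$ and $Y=(Y_j)_{j\in J}$. Vector inequalities are coordinatewise.

Let $A_{tj}=1$ if slot $t$ lies between the arrival and the deadline of job $j$, and $A_{tj}=0$ otherwise. Let $A_t$ be the diagonal matrix with these entries. In slot $t$, the base station observes the active jobs and a nonempty compact convex region $R[t]\subseteq\mathbb R_{\ge0}^J$, from which it selects a rate vector.

The parameter $F>0$, called $F_{\max}$ in [1], satisfies $A_{tj}x_j\le FY_j$ for all $t$, $j$ and $x\in R[t]$. We set

$$C=(1+F)^{1/F},\qquad c=\frac1{C-1}.$$

The following assumption applies only where we invoke it.

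**Assumption 2.1.** We have $F\le1$, and every region is *down-closed*: if $x\in R[t]$ and $0\le z\le x$, then $z\in R[t]$.

Both conditions come from [1]. That paper requires that one slot never suffice for a whole job, although the accompanying inequality is misprinted as $F_{\max}>1$. It uses down-closedness implicitly in Lemmas 4.4 and 4.7, when it concludes that a job whose price has reached its marginal reward receives rate zero.

## III. Problem Formulation

The offline optimum is

$$P^*=\max\Big\{f\Big(\sum_t A_tx_t\Big)\;:\;\sum_t x_t\le Y,\quad x_t\in R[t]\text{ for all }t\Big\}.\tag{1}$$

An online algorithm with reward $P$ is *$\gamma$-competitive* if $P^*\le\gamma P$ on every feasible instance.

### Dual Problem

Let $f^*(\alpha)=\inf_{y\ge0}\{\langle\alpha,y\rangle-f(y)\}$ be the concave conjugate. For $\alpha,\beta\ge0$, the dual cost is

$$D(\alpha,\beta)=\sum_t\sigma_t(\alpha,\beta)+\langle\beta,Y\rangle-f^*(\alpha),\qquad \sigma_t(\alpha,\beta)=\max_{x\in R[t]}\langle A_t\alpha-\beta,x\rangle.\tag{2}$$

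Every schedule that is feasible in (1) satisfies

$$f\Big(\sum_tA_tx_t\Big)\le\sum_t\langle\alpha,A_tx_t\rangle-f^*(\alpha)+\Big\langle\beta,Y-\sum_tx_t\Big\rangle\le D(\alpha,\beta).\tag{3}$$

This proves weak duality, $P^*\le D(\alpha,\beta)$.

## IV. Deadline Oblivious (DO) Algorithm

### A. Algorithm

DO maintains the cumulative service $y_t$, the marginal rewards $\alpha_t$ and the prices $\beta_t$.

**Algorithm 1 (DO [1]).** Start with $y_0=\beta_0=0$ and $\alpha_0=\nabla f(0)$. In each slot $t$:

1. Choose $x_t\in R[t]$ to maximize $f(y_{t-1}+A_tx)-\langle\beta_{t-1},A_tx\rangle$.
2. Set $u_t=A_tx_t$, $\;y_t=y_{t-1}+u_t$ and $\alpha_t=\nabla f(y_t)$.
3. For every job $j$, set

$$\beta_{tj}=\frac{\alpha_{tj}}{\alpha_{t-1,j}}\Big(1+\frac{u_{tj}}{Y_j}\Big)\beta_{t-1,j}+\frac{c\,\alpha_{tj}u_{tj}}{Y_j}.\tag{4}$$

In [1], the first two steps are written as one saddle point problem in $(\alpha,x)$. Minimizing over $\alpha$ gives the form above, because $\langle\alpha,y\rangle-f^*(\alpha)$ attains its minimum $f(y)$ at $\alpha=\nabla f(y)$.

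As in [1], the reward of DO is $P=f(y_T)$. By construction, $u_t\ge0$, $\;\beta_t\ge0$ and $0<\alpha_t\le\alpha_{t-1}$.

### B. Analysis

We first read three properties off the algorithm.

**Lemma 4.1 (Properties of DO).** *For every slot $t$, job $j$ and $x\in R[t]$,*

$$\langle\alpha_t-\beta_{t-1},A_tx\rangle\le\langle\alpha_t-\beta_{t-1},u_t\rangle,\tag{5}$$

$$(\beta_{tj}-\beta_{t-1,j})\,Y_j\le(\beta_{t-1,j}+c\,\alpha_{tj})\,u_{tj},\tag{6}$$

$$\alpha_{Tj}-\beta_{Tj}\le\alpha_{tj}-\beta_{tj}\quad\text{whenever }\alpha_{Tj}>\beta_{Tj}.\tag{7}$$

*Proof.* Inequality (5) is the first-order optimality condition in step 1. For (6), replace the ratio $\alpha_{tj}/\alpha_{t-1,j}\le1$ in (4) by $1$. For (7), divide (4) by $\alpha_{tj}$ to see that $\beta_{tj}/\alpha_{tj}$ is non-decreasing in $t$. Both factors of $\alpha_{tj}(1-\beta_{tj}/\alpha_{tj})$ are therefore non-increasing, and both are positive at $t=T$. ∎

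**Theorem 4.2 (Key Theorem).**

1. *Under Assumption 2.1, the final dual solution of DO satisfies*
$$D(\alpha_T,\beta_T)\le\Big(2+\frac1{C-1}\Big)P.$$
2. *With or without that assumption, the same bound holds for $D(\alpha_T,\bar\beta)$, where $\bar\beta_j=\max_{0\le t\le T}\beta_{tj}$.*

*Proof.* The tangent inequality gives $\langle\alpha_t,u_t\rangle\le f(y_t)-f(y_{t-1})$ and $-f^*(\alpha_T)=P-\langle\alpha_T,y_T\rangle\le P$. Therefore

$$B:=(1+c)\sum_t\langle\alpha_t,u_t\rangle-f^*(\alpha_T)\le(2+c)P.\tag{8}$$

We show that each of the two dual costs is at most $B$.

*Part 1.* Fix $t$ and take a maximizer in $\sigma_t(\alpha_T,\beta_T)$. Set to zero every coordinate whose coefficient $A_{tj}\alpha_{Tj}-\beta_{Tj}$ is not positive, and call the result $z$. By Assumption 2.1, $z=A_tz\in R[t]$ and $0\le z\le Y$. Then

$$
\begin{aligned}
\sigma_t(\alpha_T,\beta_T)+\langle\beta_t-\beta_{t-1},Y\rangle
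&\overset{(a)}{\le}\langle\alpha_t-\beta_t,z\rangle+\langle\beta_t-\beta_{t-1},Y\rangle\\
&=\langle\alpha_t-\beta_{t-1},z\rangle+\langle\beta_t-\beta_{t-1},Y-z\rangle\\
&\overset{(b)}{\le}\langle\alpha_t-\beta_{t-1},u_t\rangle+\langle\beta_{t-1}+c\,\alpha_t,u_t\rangle\\
&=(1+c)\langle\alpha_t,u_t\rangle.
\end{aligned}\tag{9}
$$

Step (a) drops non-positive terms and applies (7) to the rest. Step (b) uses (5), together with (6) multiplied by $1-z_j/Y_j\in[0,1]$. That multiplier can be omitted on the right side of (6), which is nonnegative. Summing (9) over $t$ and subtracting $f^*(\alpha_T)$ gives $D(\alpha_T,\beta_T)\le B$.

*Part 2.* Since $A_t\alpha_T-\bar\beta\le A_t(\alpha_t-\beta_{t-1})$, inequality (5) gives

$$\sum_t\sigma_t(\alpha_T,\bar\beta)\le\sum_t\langle\alpha_t-\beta_{t-1},u_t\rangle.$$

For each job, sum (6) up to the slot in which its price peaks. The right sides for later slots are nonnegative, so

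$$\langle\bar\beta,Y\rangle\le\sum_t\langle\beta_{t-1}+c\,\alpha_t,u_t\rangle.$$

Adding the two inequalities gives $D(\alpha_T,\bar\beta)\le B$. ∎

Part 2 and weak duality (3) give the competitive ratio.

**Corollary 4.3.** *For all compact convex rate regions and all $F>0$, DO satisfies $P^*\le\big(2+\frac1{C-1}\big)P$.*

Two remarks are in order.

1. Part 1 bounds the same dual solution as [1, Theorem 4.5], and Corollary 4.3 implies [1, Corollary 4.8.1]. In both cases the constant is smaller by one.
2. DO may serve a job beyond its size, and $P$ counts that service. In [1], feasibility is restored by scaling all rates by $1-F$, at an additional loss. The next subsection keeps the factor $3+\frac1{C-1}$ for an exactly feasible schedule.

### C. Truncated Algorithm

*Truncated DO* computes all variables as in Algorithm 1, but in slot $t$ it transmits only $\min(y_{tj},Y_j)-\min(y_{t-1,j},Y_j)$ units of job $j$. For down-closed regions this is a feasible, deadline oblivious schedule. Its reward is $\hat P=\sum_jf_j(\min(y_{Tj},Y_j))$.

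**Corollary 4.4.** *Under Assumption 2.1, $P^*\le(2+F+c)\hat P\le\big(3+\frac1{C-1}\big)\hat P$.*

*Proof.* We have shown that $P^*\le B$. Fix a job and drop its index. Its contribution to $B$ is

$$(1+c)\sum_t\alpha_tu_t+f(y_T)-\alpha_Ty_T.\tag{10}$$

If $y_T\le Y$, this is at most $(2+c)f(y_T)$, as in (8). Suppose instead that $h=y_T-Y>0$, and let $\tau$ be the last slot with $u_\tau>0$.

We first show that $y_{\tau-1}<Y$, by the argument of [2] and [1, Lemmas 4.3 and 4.4]. With $b_t=\beta_t/\alpha_t$, the update (4) reads

$$b_t+c=(1+u_t/Y)(b_{t-1}+c).\tag{11}$$

Concavity of the logarithm gives $1+v\ge C^v$ for $0\le v\le F$, so $b_t\ge c\,(C^{y_t/Y}-1)$. If $y_{\tau-1}\ge Y$, then $\beta_{\tau-1}\ge\alpha_{\tau-1}>\alpha_\tau$. Setting this job's rate in $x_\tau$ to zero would then contradict (5).

Thus $y_{\tau-1}<Y$ and $h\le FY\le Y$. Since $\alpha_\tau=\alpha_T\le f'(Y)$,

$$\sum_t\alpha_tu_t\le f(y_{\tau-1})+\alpha_T(Y-y_{\tau-1})+\alpha_Th\le f(Y)+\alpha_Th.$$

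As $F\le1$, Bernoulli's inequality gives $C\ge2$. Hence $c\le1$ and $(1+c)h\le2h\le y_T$. It follows that (10) is at most $(1+c)f(Y)+f(y_T)$. Finally, concavity and $f(0)=0$ give $f(y_T)\le(1+F)f(Y)$. Summing over the jobs completes the proof. ∎

## V. Tightness of the Analysis

### A. The Ratio for Small $F$

Inequality (9) used only $z\le Y$. Using $z\le FY$ determines the limiting ratio of DO.

**Theorem 5.1.** *Under Assumption 2.1, $D(\alpha_T,\beta_T)\le(2+Fc)P$. For each $F\in(0,1]$, the supremum of $P^*/P$ over instances satisfying that assumption lies in $[2,\,2+Fc]$. In particular, it tends to $2$ as $F\to0$.*

*Proof.* Repeat (9) with $FY$ in place of $Y$, now multiplying (6) by $F-z_j/Y_j\in[0,F]$. Summing over $t$ gives

$$\sum_t\sigma_t(\alpha_T,\beta_T)+F\langle\beta_T,Y\rangle\le(1+Fc)P-(1-F)\sum_t\langle\beta_{t-1},u_t\rangle.\tag{12}$$

By (11), $(b_{tj}-b_{t-1,j})Y_j=(b_{t-1,j}+c)u_{tj}$. Multiply by $\alpha_{Tj}$, use $\alpha_{Tj}b_{t-1,j}\le\beta_{t-1,j}$, and sum over $t$ and $j$:

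$$\langle\beta_T,Y\rangle\le\sum_t\langle\beta_{t-1},u_t\rangle+c\langle\alpha_T,y_T\rangle.\tag{13}$$

Add (12), $1-F$ times (13), and the identity $-f^*(\alpha_T)=P-\langle\alpha_T,y_T\rangle$. Since $c\le1$, the upper bound follows.

For the lower bound we adapt the standard example against greedy matching. Take two jobs of size $1/F$ and two slots, each with region $\{x\ge0:x_1+x_2\le1\}$. Job 1 is active in both slots, and job 2 only in the first. For $\varepsilon\in(0,1)$, choose rewards with $1-\varepsilon\le f_2'\le1<f_1'$ on $[0,1]$ and $f_1\le1+\varepsilon$ everywhere.

DO gives the first slot to job 1, so $P\le1+\varepsilon$. Serving job 2 and then job 1 earns at least $2-\varepsilon$. Let $\varepsilon\to0$. ∎

### B. Regions That Are Not Down-Closed

**Proposition 5.2.** *Without down-closedness, $D(\alpha_T,\beta_T)/P$ is unbounded, even when $F=1/2$ and every region contains the origin.*

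*Proof.* Take six jobs that are always active, each with size $2$ and reward $1-e^{-y}$. Let $\mathbf e_1,\dots,\mathbf e_6$ be the unit vectors. Each region is a segment $\{\theta v:0\le\theta\le1\}$, and the successive vectors $v$ are

$$\mathbf e_1+\mathbf e_3,\quad \mathbf e_1+\mathbf e_4,\quad \mathbf e_1+\mathbf e_5,\quad \underbrace{\mathbf e_1+0.043\,\mathbf e_2}_{n\text{ slots}},\quad \mathbf e_1+\mathbf e_6.$$

Here $F=1/2$ and $c=4/5$. By (11), after $k$ services of one unit, job 1 has marginal reward $e^{-k}$ and price $\frac45\big((3/2)^k-1\big)e^{-k}$. For $k=1,2,3,4$ these prices are

$$0.4e^{-1},\qquad e^{-2},\qquad 1.9e^{-3},\qquad 3.25e^{-4}.$$

They decrease with $k$, and all are below $e^{-1}$.

In each of the first three slots and in the last, job 1 is paired with a job whose price is zero and whose marginal reward is at least $e^{-1}$ along the segment. The objective in step 1 is then increasing in $\theta$, so DO takes $\theta=1$. In each of the $n$ middle slots, the derivative of this concave objective at $\theta=0$ is $0.043-0.9e^{-3}<0$, so DO takes $\theta=0$.

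At the final prices, however, each middle slot has

$$\sigma_t(\alpha_T,\beta_T)=0.043-2.25e^{-4}>0.001.$$

All other terms of (2) are nonnegative. Hence $D(\alpha_T,\beta_T)\ge n/1000$, whereas $P<6$. ∎

Thus the down-closedness that [1] uses implicitly cannot be omitted from its key theorem, whatever the constant. By Corollary 4.3, the bound on $P^*/P$ does not need it.

## VI. Conclusion and Future Work

Under the conditions used in [1], its key theorem follows, with a smaller constant, by summing the single inequality (9) over the slots. Replacing final prices by peak prices gives the competitive ratio for all compact convex regions. We have not treated the lightweight variant of DO or the stochastic extension with timely throughput constraints in [1]. It would be interesting to see whether the same cancellation helps there, and to determine the exact ratio of DO for fixed $F$.
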